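# Boundary Caps by Columns: A Short Proof of the Rank Theorem for Quasi Zigzag Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Samaga showed that the generalized rank of a quasi zigzag persistence module over a finite interval equals its generalized rank over the boundary cap of that interval. We give a short proof that uses only linear algebra. Vectors are pushed up from the bottom of each column, and functionals are pulled down from its top. The proof needs no initial or terminal functors, no analysis of downsets, and no isomorphisms of limits. It applies unchanged to every finite connected subposet of $\mathbb{ZZ}\times\mathbb Z$.

## 1 Introduction

Data that vary in time and are observed at several scales give rise to persistence modules over $\mathbb{ZZ}\times\mathbb Z$, the product of a zigzag and a chain. Dey and Samaga [DS25] summarize such a module $M$ by Zz-Gril, a landscape built from generalized ranks [KM21]. Their algorithm rests on the identity

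$$\mathsf{rk}^M(I)=\mathsf{rk}^M(\partial I),$$

where $I$ is a finite interval and $\partial I$ is a path along its boundary [DS25, Theorem 4.6]. This theorem reduces each rank computation to zigzag persistence.

Their proof follows the plan of Dey, Kim and Mémoli for $\mathbb Z^2$ [DKM24, Theorem 3.12], which has three steps.

1. Show that the lower boundary meets the downset of each point in a connected set, and dually for the upper boundary.
2. Apply the theorem that initial functors preserve limits, and its dual.
3. Compare the two limit-to-colimit maps through the resulting isomorphisms.

Flammer and Hüper [FH24, Theorem 2.23] use the same plan, and allow any path to join the two boundaries. Initial subposets have since been studied in general by Brüstle, Desrochers and Leblanc [BDL25, BDL26] and by Dey and Lesnick [DL26]. Asashiba and Liu [AL24] obtain restriction theorems from presentations of interval modules.

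In this paper, we replace the three steps by one formula and a direct check (Theorem 4.1). The idea is to work with the bottoms of all columns, minimal or not, in place of the minima of $I$. Each point belongs to exactly one column, so the formula involves no choice whose independence must be proved. A relation involves at most two adjacent columns, so one join suffices to check it. Convexity plays no role, and the same argument covers subposets with holes.

Several ingredients are borrowed. The description of the limit-to-colimit map as a pairing appears in Kinser [Kin08, Section 5]. Paths through consecutive joins and meets come from [DKM24]. Pushing a section forward along structure maps is the usual way to prove step 2; see [DKM24, Section 3.1] and [BOO21]. There one pushes from an arbitrary lower point, and step 1 is needed to make the result well defined. Our contribution is the column-wise construction, which removes that need.

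## 2 Overview

We first fix coordinates. Identify $\mathbb{ZZ}=\{(i,j): j\in\{i,i-1\}\}\subset\mathbb Z^{\mathsf{op}}\times\mathbb Z$ with the set of integers by $x=i+j$. The order on $\mathbb{ZZ}\times\mathbb Z$ becomes

$$(x,y)\le(x',y')\iff y\le y'\ \text{ and }\ \big(x=x',\ \text{ or } x \text{ is odd and } |x-x'|=1\big).$$

Subposets carry the induced order. Throughout, $M:\mathbb{ZZ}\times\mathbb Z\to\mathbf{vec}$ is a functor to finite-dimensional vector spaces over a field $\mathbb F$, with structure maps $M_{p\to q}$.

A *path* is a finite sequence of points in which consecutive points are comparable. Points may recur. Restricting $M$ to a path gives a zigzag module, with one space for each position and one map for each step. Below, $\Gamma$ is either a path or a finite connected subposet. For a path, $z$ and $w$ range over positions, ordered as in the zigzag.

**Definition 2.1 (Sections and cosections).** A *section* over $\Gamma$ is a family of vectors $s_z\in M_z$ with $M_{z\to w}s_z=s_w$ whenever $z\le w$. A *cosection* is a family of functionals $\varphi_z:M_z\to\mathbb F$ with $\varphi_wM_{z\to w}=\varphi_z$ whenever $z\le w$.

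These equations give $\varphi_z(s_z)=\varphi_w(s_w)$ for $z\le w$. Since $\Gamma$ is connected, the scalar

$$\langle\varphi,s\rangle_\Gamma:=\varphi_z(s_z)\tag{1}$$

is independent of $z$.

The *generalized rank* $\mathsf{rk}^M(\Gamma)$ is the rank of the canonical map $\lim M|_\Gamma\to\operatorname{colim}M|_\Gamma$. The elements of the limit are the sections, the functionals on the colimit are the cosections, and the canonical map sends $s$ to the class of $s_z$. Hence **$\mathsf{rk}^M(\Gamma)$ is the rank of the bilinear pairing (1).**

Composing a pairing with linear maps in its two arguments cannot increase its rank. To show that two generalized ranks agree, it therefore suffices to transport sections and cosections linearly in both directions while preserving (1).

## 3 Boundary Cap

In this section, we describe the boundary cap in terms of columns. Let $I\subset\mathbb{ZZ}\times\mathbb Z$ be a finite connected subposet. Its *column* $I_i$ is the chain of its points with $x=i$. Comparable points lie in equal or adjacent columns. By connectedness, the nonempty columns $I_m,\dots,I_n$ are therefore consecutive, and any two adjacent ones are linked by a relation.

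**Proposition 3.1.** *The bottoms of two adjacent columns have a least upper bound ($\vee$) in $I$. Their tops have a greatest lower bound ($\wedge$) in $I$.*

*Proof.* If $p<q$ links the two columns, then $q$ is above both bottoms and $p$ is below both tops. The common upper bounds of the bottoms all lie in the even column, and the common lower bounds of the tops all lie in the odd column. Both sets are thus nonempty finite chains. ∎

Let $b_i$ be the bottom of $I_i$ and $t_i$ its top, with one convention at the ends. If the bottom of an end column is greater in the poset than the bottom of the adjacent column, we use the latter in its place. Dually, if the top of an end column is less than the top of the adjacent column, we use the latter. This convention only shortens the paths below so that they match those of [DS25]. In all cases,

$$b_i\le p\le t_i\qquad\text{for every } p\in I_i.\tag{2}$$

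**Definition 3.2 (Cap).** A *lower path* and an *upper path* of $I$ are paths of the respective forms

$$b_m\sim(b_m\vee b_{m+1})\sim b_{m+1}\sim\cdots\sim(b_{n-1}\vee b_n)\sim b_n,$$

$$t_m\sim(t_m\wedge t_{m+1})\sim t_{m+1}\sim\cdots\sim(t_{n-1}\wedge t_n)\sim t_n.$$

Each $\sim$ stands for any monotone path in $I$, of length zero if its endpoints coincide. A *cap* of $I$ is either a path in $I$ that has a lower path and an upper path as subpaths (traversed in either direction), or a connected subposet of $I$ that contains the points of two such paths.

Dey and Samaga construct their cap when $I$ is an interval for the order of $\mathbb Z^2$. Their path $\partial_LI$ follows the lower boundary from the first minimum of $I$ to the last, and $\partial_UI$ follows the upper boundary from the first maximum to the last. Minima and maxima refer to the order of $\mathbb{ZZ}\times\mathbb Z$. Their boundary cap $\partial I$ is a boundary path containing both (see Remark 4.3). The next proposition checks that this is an instance of Definition 3.2.

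**Proposition 3.3.** *$\partial_LI$ is a lower path and $\partial_UI$ is an upper path. Hence $\partial I$ is a cap, whether read as a path or as a subposet.*

*Proof.* A finite interval of $\mathbb Z^2$ is a staircase: $I_i=\{i\}\times[\alpha_i,\beta_i]$ with $\alpha_i\le\alpha_{i-1}\le\beta_i\le\beta_{i-1}$. Adjacent columns share a row, so $I$ is connected in $\mathbb{ZZ}\times\mathbb Z$.

From the bottom of $I_{i-1}$, the lower boundary steps right to $(i,\alpha_{i-1})$ and then descends to the bottom of $I_i$. If $i$ is even, the first step ascends to the join of the two bottoms. If $i$ is odd, the whole piece descends, and the join is its starting point. Either way, the piece has the required form.

Every minimum of $I$ is the bottom of a column. The bottom of an end column fails to be minimal exactly when it is greater than the bottom of the adjacent column. That adjacent column is then odd, so its bottom is minimal. Thus cutting the lower boundary at the first and last minima is exactly our convention at the ends.

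The half-turn $(x,y)\mapsto(1-x,-y)$ reverses both orders and gives the claim for $\partial_UI$. ∎

## 4 Computing Generalized Rank

We now prove the rank theorem.

**Theorem 4.1.** *Let $M$ be a quasi zigzag persistence module, $I$ a finite connected subposet of $\mathbb{ZZ}\times\mathbb Z$, and $\Gamma$ a cap of $I$. Then $\mathsf{rk}^M(I)=\mathsf{rk}^M(\Gamma)$.*

*Proof.* Restriction from $I$ to $\Gamma$ preserves the pairing (1), so $\mathsf{rk}^M(I)\le\mathsf{rk}^M(\Gamma)$.

Conversely, let $s$ be a section and $\varphi$ a cosection over $\Gamma$. We read their entries at the $b_i$ and their joins on the lower path, and at the $t_i$ and their meets on the upper path. For $p\in I_i$, set

$$\bar s_p:=M_{b_i\to p}\,s_{b_i},\qquad \bar\varphi_p:=\varphi_{t_i}\,M_{p\to t_i}.$$

Let $p\le q$ with $p\in I_i$ and $q\in I_j$, so that $|i-j|\le1$. By (2), we have $c:=b_i\vee b_j\le q$ and $d:=t_i\wedge t_j\ge p$. The lower path ascends from both $b_i$ and $b_j$ to $c$, and the upper path ascends from $d$ to both $t_i$ and $t_j$. Therefore

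$$M_{p\to q}\,\bar s_p=M_{c\to q}\,s_c=\bar s_q,\qquad \bar\varphi_q\,M_{p\to q}=\varphi_d\,M_{p\to d}=\bar\varphi_p .$$

So $\bar s$ is a section and $\bar\varphi$ a cosection over $I$, and they depend linearly on $s$ and $\varphi$. Since $\bar s_{b_m}=s_{b_m}$ and $\bar\varphi_{t_m}=\varphi_{t_m}$, evaluating (1) first at $b_m$ and then at $t_m$ gives

$$\langle\bar\varphi,\bar s\rangle_I=\langle\bar\varphi|_\Gamma,s\rangle_\Gamma=\langle\varphi,s\rangle_\Gamma .$$

Hence $\mathsf{rk}^M(\Gamma)\le\mathsf{rk}^M(I)$. ∎

Finite intervals for either order, that of $\mathbb{ZZ}\times\mathbb Z$ or that of $\mathbb Z^2$, are connected subposets of $\mathbb{ZZ}\times\mathbb Z$. Theorem 4.1 thus covers both kinds. Together with Proposition 3.3, it gives the theorem of Dey and Samaga.

**Corollary 4.2 ([DS25, Theorem 4.6]).** *For every quasi zigzag persistence module $M$ and every finite interval $I$ with boundary cap $\partial I$, we have $\mathsf{rk}^M(I)=\mathsf{rk}^M(\partial I)$. This holds both for the subposet $\partial I$ and for the zigzag module along the path $\partial I$.*

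The second form is the one used in computations, because the generalized rank of a zigzag module equals its number of full bars [CL18, Lemma 3.1].

**Remark 4.3.** In [DS25], $\partial I$ is described as a minimal boundary path through all minima and maxima. The proof there restricts from $\partial I$ to $\partial_LI$ and $\partial_UI$, so $\partial I$ is understood to contain both, as in [DKM24]. This requirement cannot be dropped. Take $I=\{0,1,2\}\times\{0,1\}$, with $\mathbb F^2$ at $(1,1)$ and $\mathbb F$ at the other five points. Let the map into $\mathbb F^2$ be the diagonal, the two maps out of it the two coordinate projections, and all other maps identities. Every cosection vanishes, so $\mathsf{rk}^M(I)=0$. Yet the path $(0,1),(0,0),(1,0),(2,0),(2,1)$ visits all minima and maxima and has rank $1$.

## 5 Conclusion

The boundary cap theorem follows from the column structure of $\mathbb{ZZ}\times\mathbb Z$: columns are chains, and relations join only equal or adjacent columns. This structure lets one move sections and cosections from a cap to the whole region without changing their pairing. As a by-product, zigzag persistence computes the generalized rank over any finite connected region of $\mathbb{ZZ}\times\mathbb Z$, so landscapes such as Zz-Gril need not be confined to convex shapes. The stability statement of [DS25] is independent of this theorem, and Appendix A comments on its constant.

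## References

- **[AL24]** H. Asashiba and E. Liu. Interval multiplicities of persistence modules. arXiv:2411.11594.
- **[BDL25]** T. Brüstle, J. Desrochers and S. Leblanc. Generalized rank via minimal subposet. arXiv:2510.10837.
- **[BDL26]** T. Brüstle, J. Desrochers and S. Leblanc. Initial subcategories via free presentations of the constant functor. arXiv:2610.41068.
- **[BOO21]** M. B. Botnan, S. Oppermann and S. Oudot. Signed barcodes for multi-parameter persistence via rank decompositions and rank-exact resolutions. arXiv:2107.06800.
- **[CL18]** E. W. Chambers and D. Letscher. Persistent homology over directed acyclic graphs. In *Research in Computational Topology*, Springer, 2018.
- **[DKM24]** T. K. Dey, W. Kim and F. Mémoli. Computing generalized rank invariant for 2-parameter persistence modules via zigzag persistence and its applications. *Discrete Comput. Geom.*, 2024. Numbering as in arXiv:2111.15058.
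- **[DL26]** T. K. Dey and M. Lesnick. Limit computation over posets via minimal initial functors. Preprint, 2026. Cited as described in [BDL25, BDL26].
- **[DS25]** T. K. Dey and S. N. Samaga. Quasi zigzag persistence: a topological framework for analyzing time-varying data. arXiv:2502.16049.
- **[FH24]** M. Flammer and K. Hüper. Spatiotemporal persistence landscapes. arXiv:2412.11925.
- **[Kin08]** R. Kinser. The rank of a quiver representation. *J. Algebra*, 2008. arXiv:0711.1135.
- **[KM21]** W. Kim and F. Mémoli. Generalized persistence diagrams for persistence modules over posets. *J. Appl. Comput. Topol.*, 2021. arXiv:1810.11517.

## A The constant in the stability of Zz-Gril

Nothing above depends on this appendix. Theorem 3.7 of [DS25] includes the inequality $d_{\mathcal E}^{\mathcal L}\le d_{\mathcal I}$ between the erosion distance over worms and the interleaving distance. We do not reprove it, because it fails with the printed normalization. A unit interleaving shift spans two columns, whereas worms are measured in single columns.

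Fix an integer $\delta\ge1$. Let $M$ be $\mathbb F$ on the strip $1\le x\le4\delta+1$, with identity maps, and zero elsewhere. The worm of width $\delta$ centered at $(2\delta+1,0)$ lies in the strip and has rank $1$. Hence $d_{\mathcal E}^{\mathcal L}(M,0)\ge\delta$.

The distance $d_{\mathcal I}$ is computed on the extension $\tilde E(M)$. Its value at $(a,b,c)\in\mathbb R^{\mathsf{op}}\times\mathbb R\times\mathbb R$, with $a\le b$, is the colimit of $M$ over the window

$$2\lceil a\rceil-1\le x\le2\lfloor b\rfloor+1,\qquad y\le c.$$

Both end columns of the strip are odd, so they map to the zero columns beside them. The colimit therefore vanishes unless the window lies inside the strip, which requires $0<a\le b<2\delta+1$.

A shift by $2\epsilon$ increases $b-a$ by $4\epsilon$. For $\epsilon=(2\delta+1)/4$, it thus induces the zero map on $\tilde E(M)$, so $\tilde E(M)$ is $\epsilon$-interleaved with $0$. We obtain

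$$d_{\mathcal I}(M,0)\le\frac{2\delta+1}{4}<\delta\le d_{\mathcal E}^{\mathcal L}(M,0).$$

Letting $\delta\to\infty$ shows that any bound $d_{\mathcal E}^{\mathcal L}\le C\,d_{\mathcal I}+C'$ requires $C\ge2$.
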